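# A Simple Proof of Error Term Extraction with Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root causal inference traces an outcome back to the error terms of a structural equation model. Strobl and Lasko introduced Extract Errors with Latents (EEL) to recover contaminated versions of these errors, called inducing terms, in linear non-Gaussian models with confounding. We give a short proof of their recovery theorem. The errors and latent variables upstream of an observed variable fall into blocks, and the inducing term is the contribution of one block. Every regression accepted by EEL erases whole blocks, and EEL cannot halt while an unwanted block remains. The only outside result in the proof is the Darmois–Skitovitch theorem. The argument applies to every order of regressions and needs a weaker bound on confounding. We also show that the original bound cannot be read as a bound on individual paths without repeated vertices.

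## 1 Introduction

A *root cause* is the variable at which a perturbation enters a system. Strobl and Lasko (2023) represent such perturbations by error terms, so their method starts by extracting the errors from data. Latent confounders make exact extraction impossible in general. Their main theorem (Theorem 1) states that EEL still recovers the *inducing terms*, which mix each error with certain other errors and latent variables.

For example, let $L$ be latent and let
$$O_1=L+E_1,\qquad O_2=O_1+L+E_2,\qquad O_3=O_1+O_2+E_3 .$$
Then $O_3=(3L+2E_1+E_2)+E_3$. The confounder binds $L,E_1,E_2$ into one *block*, and $E_3$ forms another. Regressing $O_3$ on $O_1$ and $O_2$ erases the first block and leaves the second intact.

We show that EEL always behaves in this way. The earlier proof relies on a characterization of inducing paths by conditional dependence and on an induction that rewrites the model at each step. We need neither. We keep the model fixed and record which terms remain in each variable.

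> This paper contributes the following:
>
> - We identify each inducing term with a single block.
> - We prove the recovery theorem from one invariant: EEL never splits a block.
> - We clarify how the theorem's bound on confounding paths must be counted.

Appendix 7.1 discusses earlier work, and Appendix 7.2 contains all proofs.

## 2 Structural Equation Models

We adopt the canonical model of Strobl and Lasko (2023); see also Hoyer et al. (2008). The variables $\mathbf X=\mathbf O\cup\mathbf L$ consist of observed variables $O_1,\dots,O_q$ and parentless latent variables, with
$$O_j=\sum_{k<j}O_k\beta_{kj}+F_j,\qquad F_j=E_j+\sum_{L\in\mathbf L}L\gamma_{Lj}.$$
The numbering is a causal order, which the algorithm does not know. We call the members of $\mathbf T=\mathbf E\cup\mathbf L$ *sources*. Under the *linear non-Gaussian acyclic model* (LiNGAM), the sources are mutually independent, continuous and non-Gaussian (Shimizu et al., 2006). They have mean zero and finite variance, so that population regressions are defined.

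The directed acyclic graph $\mathbb G$ has an edge for each non-zero coefficient, together with the edges $E_j\to O_j$. We write $\mathrm{Anc}(X)$ for the ancestors of $X$ in $\mathbf X$, including $X$ itself. A set $\mathbf A\subseteq\mathbf X$ is *ancestral* if it contains $\mathrm{Anc}(X)$ for each $X\in\mathbf A$. An interior vertex of a path is a *collider* if both adjoining edges point into it, and a *non-collider* otherwise. As in the original paper, *d-separation faithfulness* concerns all of $\mathbf X$: two members of $\mathbf X$ that are independent given a set of other members are d-separated by that set.

The *weight* of a directed path is the product of its coefficients. Solving the equations gives
$$O_j=\sum_{k\le j}F_k\lambda_{kj}=\sum_{T\in\mathbf T}T\theta_{Tj},\tag{1}$$
where $\lambda_{kj}$ and $\theta_{Tj}$ are the total weights of the directed paths to $O_j$ from $O_k$ and from $T$, and $\lambda_{jj}=1$. The *support* of a linear combination of sources is the set of sources with non-zero coefficient. For $\mathbf S\subseteq\mathbf T$, let $O_j[\mathbf S]=\sum_{T\in\mathbf S}T\theta_{Tj}$.

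Faithfulness enters only through the following standard fact:

**Lemma 1.** *Assume d-separation faithfulness. Let $\mathbf A$ be ancestral and $X\in\mathbf A\setminus\{O_j\}$. If some directed path from $X$ to $O_j$ meets $\mathbf A$ only at $X$, then the total weight of all such paths is non-zero. In particular, the support of $O_j$ consists of all sources with a directed path to $O_j$.*

## 3 Inducing Paths & Blocks

We first recall the quantities that EEL should recover:

**Definition 1** (Strobl and Lasko, 2023). A path from a source to an observed variable is a *confounding path* of $O_j$ if its colliders belong to $\mathrm{Anc}(O_j)$ and its non-colliders are latent. If it ends at $O_j$, it is a *directed inducing path* to $O_j$. Let $\mathbf C_j$ collect the sources on directed inducing paths to $O_j$. The *inducing term* of $O_j$ is $E_j^*=O_j[\mathbf C_j]$.

We replace these paths by a partition:

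**Definition 2.** A latent variable $L$ and an error $E_k$ are *linked for $O_j$* if $L\to O_k$ and $O_k\in\mathrm{Anc}(O_j)$. The links form an undirected graph on the sources with a directed path to $O_j$. Its connected components are the *blocks* of $O_j$.

Every block contains an error, since each latent ancestor of $O_j$ has a child in $\mathrm{Anc}(O_j)$. The two definitions are related as follows:

**Proposition 1.** *The set $\mathbf C_j$ is the block of $O_j$ containing $E_j$.*

Recovering $E_j^*$ therefore means erasing all other blocks from $O_j$.

## 4 Extracting Inducing Terms

We study EEL in the oracle setting of the original theorem, where regressions and independence tests are exact. We write $Z_j$ for the current value of the $j$th variable and reserve $O_j$ for its initial value.

> **Algorithm 1: EEL with $l\le d$** (Strobl and Lasko, 2023)
>
> 1. Set $\mathbf Z\leftarrow\mathbf O$, and let $\mathcal G$ be the complete undirected graph on $\{1,\dots,q\}$.
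> 2. Call $(j,\mathbf W)$ *admissible* if $\mathbf W$ is a set of $l$ neighbors of $j$ in $\mathcal G$, with $1\le l\le d$, and the least squares residual $R$ of $Z_j$ on $\{Z_w:w\in\mathbf W\}$ is independent of each of these $Z_w$.
> 3. While an admissible pair exists, choose one and *update*: set $Z_j\leftarrow R$ and remove the edges between $j$ and $\mathbf W$.
> 4. Return $\mathbf Z$ and $\mathcal G$.

The original pseudocode looks for an admissible pair in order of increasing $l$ and restarts after each update. We allow any order of search.

Let $\mathbf S_j$ denote the current support of $Z_j$. Our invariant is:

**Lemma 2.** *Under LiNGAM and d-separation faithfulness, the following hold throughout EEL. Each $Z_j$ equals $O_j[\mathbf S_j]$, and $\mathbf S_j$ is a union of blocks of $O_j$ that includes $\mathbf C_j$. Distinct vertices that are non-adjacent in $\mathcal G$ have disjoint supports.*

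EEL thus never damages an inducing term, whatever the value of $d$. The value of $d$ only affects whether it can erase the other blocks:

**Theorem 1.** *Assume LiNGAM and d-separation faithfulness. If, for every $j$, each block of $O_j$ other than $\mathbf C_j$ contains at most $d$ errors, then every run of EEL with $l\le d$ returns $\mathbf E^*$.*

The condition always holds when $l$ is unrestricted. Without latent variables, every block is a single error, so $d=1$ recovers $\mathbf E$.

## 5 Confounding Paths & Block Sizes

Strobl and Lasko bound by $d$ the number of observed variables that "lie on a confounding path" of any observed variable. They do not specify whether the count pools several paths or whether a path may revisit a vertex. Theorem 1 gives their result if either is allowed:

**Corollary 1** (Theorem 1 of Strobl and Lasko, 2023). *Assume LiNGAM and d-separation faithfulness. EEL with $l\le d$ returns $\mathbf E^*$ if, for every $O_j$, there are at most $d$ observed variables in any one of the following senses:*

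1. *on all confounding paths of $O_j$ together;*
2. *on the confounding paths of $O_j$ from each fixed source;*
3. *on each single confounding path of $O_j$, where paths may revisit vertices.*

The second count appears closest to their proof, which gathers the variables reached from one error term. Each count bounds every block, whereas Theorem 1 lets $\mathbf C_j$ be arbitrarily large.

The remaining reading counts along one path without repeated vertices. The statement is false under that reading:

**Proposition 2.** *For each $d\ge2$, there is a faithful LiNGAM in which every confounding path without repeated vertices has at most two observed variables, but EEL with $l\le d$ does not return $\mathbf E^*$.*

The largest block in this example has $d+1$ errors, so the bound in Theorem 1 cannot be raised by one.

## 6 Conclusion

EEL recovers the inducing terms because it erases whole blocks until only one is left in each variable. Non-Gaussianity makes each update an erasure, faithfulness keeps the blocks whole, and a dimension count supplies the next update. The proof never alters the causal model or prescribes an order of regressions.

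## 7 Appendix

### 7.1 Related Work

EEL, the inducing terms, the variables $F_j$ and the recovery theorem are due to Strobl and Lasko (2023). Theirs is the only earlier proof that we know. We retain their observation that an independent residual contains no source of its regressors (their Proposition 2), which is immediate from Darmois–Skitovitch.

We dispense with the rest of their argument. It imports a theorem equating inducing paths with dependence under every observed conditioning set, and deduces an obstruction to regressing on the $F_k$ (their Lemma 1). It then removes one observed variable at a time and modifies the errors and coefficients. As written, it also leaves two points to be checked. The obstruction concerns the $F_k$, while EEL regresses on its current variables. The removal step adds the same error to several children, so the new errors need not be independent. Neither point arises for an invariant in a fixed model. Their later results on Shapley values are separate, and we do not treat them.

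Our tools have earlier origins. The blocks of $O_j$ correspond to the c-components of Tian and Pearl (2002), computed among the ancestors of $O_j$. Tian (2005) decomposed linear models along c-components, and Drton and Weihs (2016) applied the decomposition to ancestral subgraphs. The path sums in Lemma 1 are instances of the marginal direct effects of Wang and Drton (2023). Shimizu et al. (2011) analyzed regression residuals by Darmois–Skitovitch, and Maeda and Shimizu (2020) did so with latent variables. The latter also used the graph of Proposition 2, with three confounded parents, to motivate multiple regression. Our contribution is the block invariant and the resulting proof.

### 7.2 Proofs

**Lemma 3** (Darmois, 1953; Skitovitch, 1953). *Let $T_1,\dots,T_n$ be mutually independent and non-constant. If $\sum_i a_iT_i$ and $\sum_i b_iT_i$ are independent, then every $T_i$ with $a_ib_i\ne0$ is Gaussian.*

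Under LiNGAM, two linear combinations of sources are therefore independent exactly when their supports are disjoint.

**Proof of Lemma 1.** Starting from $O_j$, repeatedly substitute the equations of the observed variables outside $\mathbf A$. This writes $O_j$ as a linear function of $\mathbf A$ plus a combination of latent variables outside $\mathbf A$ and errors of observed variables outside $\mathbf A$. The latter combination is independent of $\mathbf A$ because $\mathbf A$ is ancestral. The coefficient of $X$ is the stated total weight. If it were zero, $O_j$ and $X$ would be independent given $\mathbf A\setminus\{X\}$, although the given path d-connects them.

For the last claim, take $\mathbf A=\mathrm{Anc}(X)$, with $X=L$ for a source $L$ and $X=O_k$ for a source $E_k\ne E_j$. The source $E_j$ has coefficient one. ∎

**Proof of Proposition 1.** Take a chain of links for $O_j$ from a source $T$ to an error $E_k$. Replace each error $E_h$ on it by $O_h$, and prepend the edge out of $T$ if $T$ is an error. The result is a confounding path of $O_j$ from $T$ to $O_k$. Taking $k=j$ shows that $\mathbf C_j$ includes the block of $E_j$.

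Conversely, every observed vertex on a directed inducing path to $O_j$ lies in $\mathrm{Anc}(O_j)$. No edge of the path points out of such a vertex: the interior ones are colliders, and an edge out of the endpoint $O_j$ would close a cycle. So every edge has the form $E_k\to O_k$ or $L\to O_k$. Identifying each $O_k$ with $E_k$ turns the path into a chain of links ending at $E_j$. ∎

**Proof of Lemma 2.** *Updates erase terms.* Consider an update $(j,\mathbf W)$, and let $\mathbf U=\bigcup_{w\in\mathbf W}\mathbf S_w$. Subtracting a combination of the $Z_w$ changes no coefficient outside $\mathbf U$. By Lemma 3, the residual has coefficient zero on $\mathbf U$. The update therefore just erases the terms of $Z_j$ in $\mathbf U$. Hence $Z_j=O_j[\mathbf S_j]$ at all times. Two supports are disjoint when their edge is removed, and they only shrink afterwards.

*The error $E_j$ survives.* An update subtracts from one variable a combination of the others, so $\mathbf Z$ remains a basis of $\mathrm{span}(\mathbf O)=\mathrm{span}(\mathbf F)$. Since $E_k$ occurs only in $F_k$, with coefficient one, comparing coefficients of the errors gives
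$$Z_j=\sum_{k:\,E_k\in\mathbf S_j}F_k\lambda_{kj}.\tag{2}$$
Only indices $k\le j$ occur. Thus $E_j\in\mathbf S_j$, for otherwise $Z_1,\dots,Z_j$ would all lie in the span of $F_1,\dots,F_{j-1}$. By Proposition 1, it remains to show that each support is a union of blocks.

*Blocks stay whole.* This holds initially by Lemma 1. Suppose it holds for all variables before an update $(j,\mathbf W)$, and fix a latent $L\in\mathbf S_j$. The errors linked to $L$ for $O_j$ all lie in $\mathbf S_j$. We must show that they are erased exactly when $L$ is. Consider the ancestral set
$$\mathbf A=\mathbf L\ \cup\bigcup_{w\in\mathbf W:\,L\in\mathbf S_w}\mathrm{Anc}(O_w).$$
Let $O_k$ be a child of $L$. By the inductive hypothesis, $E_k\in\mathbf S_w$ if and only if $L\in\mathbf S_w$ and $O_k\in\mathrm{Anc}(O_w)$. Therefore
$$E_k\in\mathbf U\iff O_k\in\mathbf A.\tag{3}$$
If $L\notin\mathbf U$, then $\mathbf A=\mathbf L$ and no linked error is erased. If $L\in\mathbf U$, then $L$ has coefficient zero in the new $Z_j$. By (2) and (3), this says
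$$\sum_{k:\,O_k\notin\mathbf A}\gamma_{Lk}\lambda_{kj}=0 .$$
A directed path cannot re-enter an ancestral set, so this sum is the total weight of the directed paths from $L$ to $O_j$ that meet $\mathbf A$ only at $L$. By Lemma 1, no such path exists. Every child of $L$ in $\mathrm{Anc}(O_j)$ thus lies in $\mathbf A$, and its error is erased by (3). ∎

**Proof of Theorem 1.** Each update removes an edge, so EEL halts. Suppose that some $\mathbf S_j\ne\mathbf C_j$ at that time, and take the least such $j$. By Lemma 2, $\mathbf S_j$ includes a block $\mathbf K\ne\mathbf C_j$. Let $\mathbf W=\{k:E_k\in\mathbf K\}$, so that $1\le|\mathbf W|\le d$. We show that $(j,\mathbf W)$ is admissible.

Each $k\in\mathbf W$ is less than $j$, so $\mathbf S_k=\mathbf C_k$. Links for $O_k$ are also links for $O_j$, so $\mathbf S_k\subseteq\mathbf K$. Moreover, $k$ is still adjacent to $j$ because $E_k\in\mathbf S_k\cap\mathbf S_j$.

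By (2), the $|\mathbf W|$ linearly independent variables $\{Z_k:k\in\mathbf W\}$ lie in the span of $\{F_k:k\in\mathbf W\}$, so they span it. For each $O_k\in\mathrm{Anc}(O_j)$, the support of $F_k$ lies in the block of $O_j$ containing $E_k$. Hence (1) gives $O_j[\mathbf K]=\sum_{k\in\mathbf W}F_k\lambda_{kj}$. In the decomposition
$$Z_j=O_j[\mathbf K]+O_j[\mathbf S_j\setminus\mathbf K],$$
the first term is therefore a linear combination of $\{Z_k:k\in\mathbf W\}$. The second has mean zero and is independent of these variables, so it is the least squares residual. Thus $(j,\mathbf W)$ is admissible, which contradicts halting. We conclude that $Z_j=O_j[\mathbf C_j]=E_j^*$ for all $j$. ∎

**Proof of Corollary 1.** Fix a block $\mathbf K$ of $O_j$ and a source $T\in\mathbf K$. The construction in the proof of Proposition 1 gives a confounding path of $O_j$ from $T$ to each $O_k$ with $E_k\in\mathbf K$. If vertices may repeat, a chain of links through all errors of $\mathbf K$ gives one path through all these $O_k$. Each of the three hypotheses thus bounds the number of errors in $\mathbf K$ by $d$, and Theorem 1 applies. ∎

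This completes the proof of the recovery theorem. Only the counterexample remains.

**Proof of Proposition 2.** Let $q=d+2$. Take one latent variable $L$ and the edges $L\to O_k\to O_q$ for all $k<q$.

Consider a confounding path without repeated vertices. If $O_k$ is interior, then it is a collider, and the path must start with $E_k\to O_k$. For $k<q$, this is because $E_k$ and $L$ are the only parents of $O_k$. For $k=q$, the preceding vertex is the start or a non-collider, hence a source, hence $E_q$. The path therefore has at most one observed vertex besides its endpoint.

For $k<q$, the variable $O_k$ has the single block $\{L,E_k\}$, so $Z_k$ never changes. The blocks of $O_q$ are $\{E_q\}$ and $\{L,E_1,\dots,E_{d+1}\}$. By Lemma 2, the second can only be erased in a single update. The supports of at most $d$ regressors contain at most $d$ of its errors, so this never happens. Hence $Z_q\ne E_q^*$.

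Finally, we construct a faithful LiNGAM on this graph. A linear Gaussian model is faithful for Lebesgue almost every choice of coefficients and variances (Spirtes et al., 2000, Theorem 3.2). Fix such a choice, and replace each source distribution $N(0,\sigma^2)$ by the non-Gaussian mixture $(1-\varepsilon)N(0,\sigma^2)+\varepsilon N(0,2\sigma^2)$. All marginal densities of $\mathbf X$ are continuous in their arguments and in $\varepsilon$. At $\varepsilon=0$, each of the finitely many d-connections is witnessed by a point where $p(x,y,\mathbf w)\,p(\mathbf w)\ne p(x,\mathbf w)\,p(y,\mathbf w)$. These inequalities persist for small $\varepsilon>0$, so the model remains faithful. ∎
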